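\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\tl}{\trianglelefteq}
\newcommand{\tls}{\trianglelefteq^{*}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Read}{\mathrm{Read}}
\newcommand{\EXPSPACE}{\textsc{ExpSpace}}
\newcommand{\TOWER}{\textsc{Tower}}

\title{A Dichotomy for Quantification in Alternating B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating alternating quantifiers from an automaton over infinite words costs a tower of exponentials in general. We determine exactly which finite constraint languages avoid this cost. Fix a finite set $\Gamma$ of relations on a finite domain that includes equality and all constants. Call an alternating B\"uchi automaton $\Gamma$-invariant if its language is closed under the polymorphisms of $\Gamma$, applied position by position. We prove that one of two cases holds, and that it is decidable which. In the first case, every quantifier prefix can be eliminated from every $\Gamma$-invariant automaton with doubly exponentially many states, whatever the number of alternations, and satisfiability is in \EXPSPACE. In the second case, no elementary bound on the number of states exists and satisfiability is \TOWER-complete, already for safety formulas built from $\Gamma$-constraints. Over Boolean variables, the first case consists of the Horn, dual Horn, Krom and affine languages. The \EXPSPACE{} bound is attained by a language on nine elements. The upper bound rests on a normal form in which all existential quantifiers but the innermost range over thresholds, which can be eliminated without complementation.
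\end{abstract}

\section{Introduction}

Quantified Propositional Temporal Logic (QPTL) adds quantifiers over infinite sequences to linear temporal logic. It is decided by translating the quantifier-free part into an automaton and removing the quantifiers from the inside out. Each alternation calls for a complementation, and each costs one more exponential in the worst case~\cite{SVW}. With unrestricted alternation the problem is nonelementary.

Akshay, Cantarella, Chakraborty, Finkbeiner and Metzger~\cite{ACCFM} ask whether knowledge compilation can avoid this explosion. They compile an alternating safety automaton into a form in which a quantifier can be applied to each state separately. One step is exponential only in the number of conflicting states. The steps compose, however, so the method gives no elementary bound for a whole prefix. They leave its extension to B\"uchi acceptance open.

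Since no method is elementary on all inputs, one would like to know which inputs admit an elementary compilation. In Boolean reasoning, such questions are answered by classifying the constraints that a formula may use~\cite{Schaefer}. For infinite words there is an additional obstacle. Consider the sentence
\begin{equation}\label{eq:example}
\exists y\,\forall x.\ \Diamond\Box y\wedge\bigl(\Diamond\Box x\rightarrow\Box(y\rightarrow x)\bigr).
\end{equation}
The models of its quantifier-free part are closed under conjunction, like those of a Horn formula. The sentence is false: given $y$, let $x$ fail at a single position where $y$ holds. Yet any finitely many values of $x$ can be answered by a common $y$. No expansion of the universal quantifier into finitely many instances refutes the sentence. A single instance does refute it once the existential player has named a position from which $y$ stays true.

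In this paper, we classify all finite constraint languages with equality and constants, over all finite domains. A language may be able to express an equivalence between two variables that the universal player can turn on and off. We call this a \emph{switch}, and we call a language without one \emph{tame}. For tame languages, the example shows everything that can happen: a false sentence is refuted by few instances, provided that the existential player names a threshold after each. Our contributions are as follows.

\begin{itemize}
\item We define the \emph{threshold form} of a quantified automaton. It can be compiled with doubly exponentially many states (Theorem~\ref{thm:cost}).
\item For a fixed tame language $\Gamma$, we prove that every quantified $\Gamma$-invariant alternating B\"uchi automaton with $k$ universal blocks is equivalent to its threshold form with $O(k^2)$ rounds (Theorem~\ref{thm:exact}). Satisfiability is therefore in \EXPSPACE.
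\item For every language with a switch, we prove \TOWER-completeness and a nonelementary lower bound on the size of the compiled automaton, already for safety formulas (Theorem~\ref{thm:tower}).
\item We show that tameness is decidable, list the tame Boolean languages, and give a tame language for which the problem is \EXPSPACE-complete (Propositions~\ref{prop:boolean} and~\ref{prop:expspace}).
\end{itemize}

The closest earlier work is Zhuk's theorem that every finite-domain quantified constraint satisfaction problem is in $\Pi_2^P$ or \textsc{PSpace}-complete~\cite{Zhuk}. We take several ideas from it. Our relation $\tl$ and our switches are versions of his universal subsets and mighty tuples. The plan of refuting a game by arc consistency and then shortening the refutation is his, and our lower bounds adapt his gadgets. His bound on the number of plays grows with the number of quantified values, so it gives no bound for infinite sequences. By~\eqref{eq:example}, no bound on plays alone can exist there. The lemmas of Section~\ref{sec:consequences} are counterparts of results in absorption theory~\cite{BB,BKW,Brady,KKMM}, and we prove them in the form we need. Chen's collapsibility~\cite{Chen08} is an earlier sufficient condition for reducing alternation. Restrictions on the constraints of temporal formulas have been studied without quantifier alternation~\cite{AKRZ,BSSSV,Chen05}.

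\section{Preliminaries}

Throughout, $D$ is a finite domain with $d\ge2$ elements.

\textbf{Automata.}
A variable takes a value in $D^\omega$. The transitions of an alternating B\"uchi automaton (ABA) are positive Boolean formulas over states and tests $x=a$. For $D=\{0,1\}$ this is the model of~\cite{ACCFM}. An ABA with $n$ states has an equivalent nondeterministic B\"uchi automaton (NBA) with $2^{O(n)}$ states~\cite{MH}, and its complement has an ABA with $O(n^2)$ states~\cite{KV}. Both constructions can be carried out on the fly in polynomial space. Every nonempty $\omega$-regular language contains an ultimately periodic word.

\textbf{Quantifiers.}
A \emph{quantified automaton} has the form
\[
\Phi(Z)=\exists Y_0\,\forall X_1\,\exists Y_1\cdots\forall X_k\,\exists Y_k.\ \A ,
\]
where $\A$ is an ABA, the $X_i$ and $Y_i$ are blocks of variables, and $Z$ is the set of free variables. Dummy variables make all blocks nonempty. The size $|\Phi|$ includes the prefix. We read $\Phi$ as a game in which Refuter chooses the $X_i$ and Prover chooses the $Y_i$. A \emph{play} is a tuple $\pi=(\xi_1,\dots,\xi_k)$ of moves of Refuter. A \emph{response} is a tuple $\eta=(\eta_0,\dots,\eta_k)$ of moves of Prover. We write $\N$ for the NBA equivalent to $\A$.

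\textbf{Constraint languages.}
A \emph{constraint language} $\Gamma$ is a finite set of relations on $D$ that contains equality and all singletons $\{a\}$. A relation is \emph{definable} if it is defined by a formula built from $\Gamma$ with $\wedge$ and $\exists$. A \emph{polymorphism} is an operation on $D$ that preserves every relation of $\Gamma$. A relation is definable if and only if all polymorphisms preserve it. For a relation with $m\ge1$ tuples, it suffices to test those of arity $m$~\cite{BKKR,Geiger}.

An automaton is \emph{$\Gamma$-invariant} if its language is closed under all polymorphisms, applied to each variable at each position. We call $\Phi$ $\Gamma$-invariant if $\A$ is. A \emph{$\Gamma$-formula} is a conjunction of formulas $R(\bar u)$ and $\Box R(\bar u)$, where $R\in\Gamma$ and each argument has the form $x$ or $\nxt x$. It has a $\Gamma$-invariant alternating safety automaton of linear size. Adding conjuncts $\Diamond\Box R(\bar u)$ also preserves invariance.

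\textbf{Instances and unfoldings.}
A \emph{constraint} is a definable relation whose coordinates carry labels. Labels may repeat within a constraint. An \emph{instance} is a finite set of constraints. A \emph{solution} assigns an element of $D$ to every label so that all constraints hold.

A \emph{tree formula} is a conjunction of definable relations whose incidence multigraph, between variables and conjuncts, is a tree. An \emph{unfolding} of an instance is a tree formula made of copies of its constraints, in which each variable has a label and occurs only at coordinates with that label. The following is the usual description of arc consistency.

\begin{lemma}\label{lem:ac}
If all unfoldings of an instance are satisfiable, there are nonempty sets $L_\lambda\subseteq D$, one for each label, with the following properties. Each $L_\lambda$ is the set of values of a variable labeled $\lambda$ in some unfolding. Each constraint, restricted to these sets, projects onto $L_\lambda$ at every coordinate labeled $\lambda$.
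\end{lemma}
\begin{proof}
Let $L_\lambda$ be the intersection of the value sets of all variables labeled $\lambda$ in all unfoldings. Finitely many unfoldings suffice, and gluing them at these variables gives a single one. Now attach these unfoldings to all coordinates of a constraint. The result is an unfolding, so each coordinate takes all values in its set $L_\lambda$.
\end{proof}

Conversely, suppose that every conjunct of a tree formula projects onto prescribed nonempty sets for its variables. Then every prescribed value of every variable extends to a solution.

\section{A Normal Form for Quantifier Prefixes}

We let Refuter try several plays. Prover does not reveal her responses until the end. After each play, she only says how soon her runs become recurrent.

\begin{definition}[Threshold Form]
Fix a value $\zeta$ of $Z$. The \emph{threshold game} has rounds $\rho=1,\dots,m$. In round $\rho$, Refuter chooses a play $\pi^\rho$ and an infinite set $H^\rho\subseteq\mathbb N$ of \emph{checkpoints}. Prover then chooses a \emph{threshold} $n^\rho\in\mathbb N$. She wins if there are responses $\eta^\rho$ and accepting runs $r^\rho$ of $\N$ on $(\zeta,\pi^\rho,\eta^\rho)$ such that:
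\begin{itemize}
\item[(T1)] if $\pi^\rho$ and $\pi^{\rho'}$ agree on their first $i\ge0$ moves, then $\eta^\rho_j=\eta^{\rho'}_j$ for all $j\le i$;
\item[(T2)] for each $\rho$ there is $f\in H^\rho$ with $f\le n^\rho$ such that the tuple of states $(r^1(f),\dots,r^\rho(f))$ occurs at infinitely many positions of $H^\rho$.
\end{itemize}
Let $\Psi$ be this winning condition. The \emph{threshold form} of $\Phi$ with $m$ rounds is
\[
\Phi^{[m]}(Z)=\forall\pi^1,H^1\ \exists n^1\cdots\forall\pi^m,H^m\ \exists n^m.\ \Psi .
\]
\end{definition}

\begin{proposition}\label{prop:sound}
$\Phi$ implies $\Phi^{[m]}$.
\end{proposition}
\begin{proof}
In each round, Prover applies her winning strategy to $\pi^\rho$ and fixes an accepting run. Some tuple of states occurs at infinitely many checkpoints, and she names one of these checkpoints.
\end{proof}

The threshold form still alternates, but its existential quantifiers are monotone. This makes them cheap.

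\begin{theorem}\label{thm:cost}
$\Phi^{[m]}$ is equivalent to an ABA with $2^{2^{\mathrm{poly}(|\Phi|,m)}}$ states. If $Z=\emptyset$, its truth can be decided in space $2^{\mathrm{poly}(|\Phi|,m)}$.
\end{theorem}
\begin{proof}
Encode a number by a track with a single mark. An NBA for $\Psi$ guesses the responses and the runs, and stores one tuple of states for each $\rho$ to check (T2). Each of the $O(m^2(k+1))$ implications in (T1) needs a constant number of states. The product has $2^{\mathrm{poly}(|\Phi|,m)}$ states. Complement it and require that all $H^\rho$ are infinite. It remains to apply the prefix $\exists\pi^1,H^1\,\forall n^1\cdots\exists\pi^m,H^m\,\forall n^m$ to this doubly exponential NBA.

The existential quantifiers are projections. Since $\Psi$ is preserved when a threshold grows, each $\forall n$ can be read as ``for infinitely many $n$''. This quantifier is known to have cubic cost (see~\cite{GenQ}), and we recall why.

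Let $\B$ be an NBA with $s$ states that reads pairs $(w,n)$. The new NBA reads $w$ and follows an initial path $\alpha$ of $\B$ that reads no mark. From some point on it also follows an accepting path $\beta$ that reads no mark. It guesses infinitely many \emph{bridges}, one after another. A bridge starts in the current state of $\alpha$, reads exactly one mark, and ends in the current state of $\beta$. This takes $O(s^3)$ states, and each bridge yields an accepting run of $\B$ for a new $n$.

Conversely, suppose that $\B$ accepts $(w,n)$ for infinitely many $n$. By K\"onig's lemma there are a path $\alpha$ and accepting runs $r_1,r_2,\dots$ such that $r_i$ agrees with $\alpha$ up to position $i$ and reads its mark later. Among any $s+1$ of these runs, two meet infinitely often. By Ramsey's theorem, infinitely many of them pairwise meet infinitely often. One of them supplies $\beta$, and the others supply the bridges.

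After $m$ such steps we have an NBA for $\neg\Phi^{[m]}$ with $(O(s))^{3^m}$ states, where $s$ is the initial size. This is still doubly exponential, and complementing it into an ABA is quadratic. The states of this NBA have exponential length, and its transitions can be checked recursively in exponential space. Hence so can its emptiness.
\end{proof}

\section{Conditions on Constraint Languages}

We now define the condition under which the threshold form is exact. In this section all variables range over $D$.

\subsection{Switches}

Let $\kappa\in D^d$ list the elements of $D$. We identify $\alpha\in D^d$ with the map $\kappa_i\mapsto\alpha_i$, so that $\kappa$ is the identity. For $Q\subseteq D^d\times D^n$, put $Q(\alpha)=\{z\mid(\alpha,z)\in Q\}$.

\begin{definition}[Tame Language]
For $B,K\subseteq D^n$, write $B\tl K$ if there is a definable $Q$ such that
\[
Q(\kappa)=B,\qquad Q(a,\dots,a)=K\ \text{ for all }a,\qquad B\subseteq Q(\alpha)\subseteq K\ \text{ for all }\alpha .
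\]
Let $\tls$ be the transitive closure of $\tl$. A \emph{switch} is a pair of distinct equivalence relations $E\tl F$ on the same subset of $D$. The language $\Gamma$ is \emph{tame} if it has no switch.
\end{definition}

We use the following substitution rule without further mention. Suppose that a formula built with $\wedge$ and $\exists$ from definable relations defines $B$. Replace some occurrences of relations $B_i$ by $K_i$, where $B_i\tl K_i$, and let $K$ be the relation defined. Then $B\tl K$, as one sees by substituting the witnesses $Q_i(\alpha)$ with a common $\alpha$. The same rule follows for $\tls$.

\begin{proposition}\label{prop:boolean}
Tameness is decidable. A Boolean language is tame if and only if it is Horn, dual Horn, Krom or affine.
\end{proposition}
\begin{proof}
There are finitely many candidates $Q\subseteq D^{d+2}$, and definability is decidable.

A Boolean language with constants outside the four classes defines every relation~\cite{Schaefer}. In particular it defines $\alpha_1\ne\alpha_2\rightarrow z=z'$, which witnesses a switch. Conversely, a witness of a Boolean switch contains $(\kappa,0,0)$, $(\kappa,1,1)$ and all tuples $(a,a,z,z')$, but not $(\kappa,0,1)$. The last tuple is obtained from the others by each of conjunction, disjunction, majority and ternary exclusive or. These are polymorphisms of the four classes, respectively.
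\end{proof}

\subsection{Consequences of Tameness}\label{sec:consequences}

For the rest of this section, $\Gamma$ is tame. We first show that $\tls$ preserves directed paths between cycles, as J\'onsson absorption does~\cite{KKMM}.

\begin{lemma}\label{lem:paths}
Let $P\tls P'$ be binary relations, and let $e$ and $f$ lie on cycles of $P$. If $P'$ has a path from $e$ to $f$, then so does $P$.
\end{lemma}
\begin{proof}
It suffices to treat $P\tl P'$. Move $f$ along its cycle and replace $P,P'$ by a common power, so that $(e,e),(f,f)\in P$ and $(e,f)\in P'$. Let $L=\{z\mid(z,z)\in P\}$. Let $\le$ and $\le'$ be the transitive closures of $P\cap L^2$ and $P'\cap L^2$. They are $d$-fold compositions, so ${\le}\tl{\le'}$. We show that they are equal.

By tameness, the two preorders have the same associated equivalence relation. Suppose that $a\le'b$ and $a\not\le b$, with $I=\{z\mid a\le'z\le'b\}$ as small as possible. The set $I$ is definable. The connectivity relations of $\le$ and $\le'$ within $I$ are equivalence relations related by $\tl$. The second is $I^2$, and hence so is the first.

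Thus a $\le$-comparison joins $\{z\in I\mid a\le z\}$ to its complement in $I$. This gives $z,z'\in I$ with $a\le z'$, $a\not\le z$ and $z\le z'$. The pair $(a,z)$ is also a counterexample, so $b\le'z$ by minimality of $I$. Now $z'\le'b\le'z\le'z'$. It follows that $z'\le z$ and so $a\le z$, a contradiction.
\end{proof}

The next lemma corresponds to a theorem of Barto, Kozik and Willard~\cite{BKW}. The proof follows the style of the treatment in~\cite[Section~3.9.1]{Brady}.

\begin{lemma}\label{lem:diagonal}
Let $R\tls S\subseteq D^n$. Suppose that all unary projections of $R$ equal $L\ne\emptyset$, and that $(a,\dots,a)\in S$ for all $a\in L$. Then $R$ contains a constant tuple.
\end{lemma}
\begin{proof}
We use induction on $|L|$, the case $|L|=1$ being clear. We may assume $S\subseteq L^n$. Call a definable relation \emph{full} if all its unary projections equal $L$. For a full $T$ and $C\subseteq L$, let $T[C]$ be the set of values of the first coordinate when all other coordinates lie in $C$. Note that $T[L]=L$.

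On nonempty proper definable subsets of $L$, write $C\to C'$ if $C'=T[C]$ for some full $T$. This is a preorder, since attaching copies of one full relation to the coordinates of another gives a full relation. Choose a strongly connected class that no arrow leaves, and an inclusion-maximal member $E$ of it. Then $T[E]\supsetneq E$ implies $T[E]=L$.

\emph{Claim: there are no full relations $T\tls T'$ with $\emptyset\ne T[E]\ne L$ and $T'[E]=L$.}
Otherwise $T[E]\to E$, and composition gives full relations $V\tls V'$ with $V[E]=E$ and $V'[E]=L$. Among the non-first coordinates of $V$, choose a minimal set $J$ whose restriction to $E$ forces the first coordinate into $E$. It is nonempty, so fix $j\in J$. Let $P\tls P'$ be the relations from coordinate $j$ to the first coordinate that $V,V'$ define when $J\setminus\{j\}$ is restricted to $E$.

The image of $E$ is $E$ under $P$ and is $L$ under $P'$. By minimality of $J$, the image of $L$ under $P$ strictly contains $E$. It has the form $V_0[E]$ for a projection $V_0$ of $V$, so it equals $L$. Walking backward along $P$ from an element outside $E$, we find a cycle outside $E$. A point of it has a $P'$-predecessor in $E$. Walking backward from there, we find a $P$-cycle inside $E$. By Lemma~\ref{lem:paths}, a $P$-path leaves $E$. This contradiction proves the claim.

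Now consider a tree formula over $R$, and suppose that it has no solution inside $E$. Choose a minimal set of variables that cannot all lie in $E$. Let $T$ be the projection of the solutions to this set, and define $T'$ in the same way from $S$. Then $T[E]$ is nonempty and disjoint from $E$. Since $T'$ contains the constant tuples, $T'[E]\supseteq E\cup T[E]$, so $T'[E]=L$. This contradicts the claim.

By Lemma~\ref{lem:ac}, applied to $R\cap E^n$ with a single label, there is a nonempty definable $L'\subseteq E$ such that all projections of $R\cap(L')^n$ equal $L'$. Apply the induction hypothesis to $R\cap(L')^n\tls S\cap(L')^n$.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $\{B_i\}$ and $\{K_i\}$ be instances with the same labeling and with $B_i\tls K_i$. Suppose that all unfoldings of $\{B_i\}$ are satisfiable. Suppose also that every value occurring in some $B_i$ at a label $\lambda$ is the value of $\lambda$ in a solution of $\{K_i\}$. Then $\{B_i\}$ has a solution.
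\end{lemma}
\begin{proof}
Taking products, we may assume that there is one constraint $B\tls K$. Fix a label $\lambda$. Let $B'\tls K'$ be obtained by requiring all coordinates labeled $\lambda$ to be equal. We show that the hypotheses hold for $B'$ and $K'$. After doing this for all labels we have a nonempty relation whose tuples are solutions.

The second hypothesis is inherited. For the first, take an unfolding of $B'$ and put $B$ in place of $B'$. Attach to each of its variables the unfolding of $B$ given by Lemma~\ref{lem:ac}. Let $R$ be the projection of the solutions to the original variables labeled $\lambda$. All unary projections of $R$ equal $L_\lambda$. Putting $K$ in place of $B$ everywhere gives a relation $S$ with $R\tls S$. It contains all constant tuples over $L_\lambda$, because a solution of $K$ satisfies every unfolding of $K$. By Lemma~\ref{lem:diagonal}, $R$ contains a constant tuple. This gives a solution of the unfolding of $B'$.
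\end{proof}

A conjunct $B$ of an unsatisfiable tree formula is \emph{critical} if the formula becomes satisfiable when this one conjunct is replaced by some $K$ with $B\tls K$.

\begin{lemma}\label{lem:critical}
The number of critical conjuncts of an unsatisfiable tree formula is bounded in terms of $d$ and the maximum degree of its incidence tree.
\end{lemma}
\begin{proof}
Consider the subtree spanned by the critical conjuncts. Call a vertex \emph{special} if it is critical or has degree at least three in this subtree. It suffices to bound the number of special vertices on a path.

Let $b_0,\dots,b_{3m}$ be special vertices in order on a path. For $1\le i\le m$, choose a variable $z_i$ on the path strictly between $b_{3i-3}$ and $b_{3i}$. Let $B_i$ be the set of values that the branch at $z_i$ containing $b_{3m}$ allows for $z_i$. Let $C_i$ be the set that the remaining conjuncts allow. These sets are disjoint. If $m>3^d$, then $(C_i,B_i)=(C_j,B_j)=(C,B)$ for some $i<j$.

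The part of the formula between these two cuts defines a relation $P(z_i,z_j)$. The image of $C$ under $P$ is $C$, and the preimage of $B$ is $B$. This part contains $b_{3i}$ and its side branches, and hence a critical conjunct. So some $P'$ with $P\tls P'$ has an edge from $C$ to $B$. Extend the edge backward to a $P$-cycle in $C$ and forward to a $P$-cycle in $B$. By Lemma~\ref{lem:paths}, a $P$-path leaves $C$, a contradiction.
\end{proof}

The last lemma uses the finiteness of $\Gamma$. It corresponds to a theorem of Barto and Bul\'in~\cite{BB}.

\begin{lemma}\label{lem:helly}
There is $r=r(\Gamma)\ge2$ with the following property. Let $T\subseteq L_1\times\dots\times L_n$ be definable, and let $C_i\tls L_i$. If no $z\in T$ satisfies all conditions $z_i\in C_i$, then at most $r$ of these conditions already exclude every $z\in T$.
\end{lemma}
\begin{proof}
Assume $T\ne\emptyset$. Take a definition of $T$, and let $\Sigma$ be the solution set of its quantifier-free part. Replace each atom by the projection of $\Sigma$ to its variables. This does not change $\Sigma$. Add the unary constraints $C_i\cap\pr_iT$, and note that $C_i\cap\pr_iT\tls\pr_iT$. The resulting instance has no solution. By Lemma~\ref{lem:solve}, it has an unsatisfiable unfolding. Choose one with the fewest conjuncts.

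Every variable occurs in at most $d$ conjuncts, since among subsets of $D$ with empty intersection at most $d$ are needed. The arities of the conjuncts are bounded by those of $\Gamma$. Every copy of an added unary constraint is critical: deleting it leaves a satisfiable formula, and the other conjuncts at its variable allow only values in $\pr_iT$. By Lemma~\ref{lem:critical}, the number of these copies is bounded in terms of $\Gamma$. A tuple of $T$ satisfying the corresponding conditions would give a solution of the unfolding.
\end{proof}

\section{Knowledge Compilation for Tame Languages}

\begin{theorem}\label{thm:exact}
For every tame $\Gamma$ there is a constant $c$ such that every $\Gamma$-invariant $\Phi$ with $k$ universal blocks is equivalent to $\Phi^{[c(k+1)^2]}$.
\end{theorem}

The proof occupies this section. Both formulas define $\omega$-regular languages. By Proposition~\ref{prop:sound}, it is enough to fix an ultimately periodic $\zeta$ at which $\Phi$ is false and to win the threshold game for Refuter.

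We first restrict both players to ultimately periodic moves, with longer periods in later blocks. The resulting finite game has a refutation of size $O(k+1)$. That refutation identifies positions that are congruent modulo a period, whereas Prover's responses in the threshold game need not be periodic. We therefore pump Refuter's moves until the identified positions coincide.

\subsection{A Finite Game}

Let $c_0\ge 2$ be a bound from Lemma~\ref{lem:critical} for degree $r$, and put $h=c_0(c_0k+1)$.

A word $w$ is an \emph{$N$-lasso} if $w(t+N)=w(t)$ for all $t\ge N$. We identify it with its first $2N$ letters. Put $[t]_N=t$ for $t<N$, and $[t]_N=N+(t\bmod N)$ otherwise. By invariance, the $N$-lassos accepted by $\A$ form a definable relation.

Choose numbers $M_0\mid N_0\mid M_1\mid N_1\mid\dots\mid M_k\mid N_k$ in this order, as follows.
\begin{itemize}
\item The word $\zeta$ is an $M_0$-lasso.
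\item $N_j=M_j\cdot b_j!$, where $b_j$ is sufficiently large in terms of $M_j$, $\Phi$ and $\Gamma$. None of the lower bounds on $b_j$ used below depends on later choices.
\item $M_{j+1}\ge3N_j$. Moreover, whenever Refuter wins $\Phi$ after moves $\eta_0,\xi_1,\dots,\xi_j,\eta_j$ that are $N_j$-lassos, he has a winning next move that is an $M_{j+1}$-lasso.
\end{itemize}
The last condition can be met because there are finitely many such histories, and each has a nonempty $\omega$-regular set of winning moves.

A \emph{node} of depth $j\le k$ is a sequence $v=(\xi_1,\dots,\xi_j)$ in which $\xi_i$ is an $M_i$-lasso. The nodes form a finite tree with root $\varepsilon$. Write $a$ also for the move that has value $a$ everywhere. The \emph{tests} of $v$ are the following plays, indexed by $a\in D$ and maps $\sigma\colon D\to D$:
\[
\text{level }0\colon\ (a,\dots,a),\qquad\quad
\text{level }i\in\{1,\dots,j\}\colon\ (\xi_1,\dots,\xi_{i-1},\sigma(\xi_i),a,\dots,a).
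\]
A \emph{certificate} for $p=(\eta_0,\dots,\eta_j)$ at $v$ gives each test a response that makes $\A$ accept. At level $0$ the response must begin with $\eta_0$. At level $i\ge1$ it must begin with $\eta_0,\dots,\eta_{i-1},\eta_i^\sigma$, where $\eta_i^\sigma$ does not depend on $a$ and $\eta_i^{\mathrm{id}}=\eta_i$.

For a multiple $N$ of $M_j$, let $K_v^N$ be the set of those $p$ that have a certificate consisting of $N$-lassos. It is definable. Let $\pr$ denote the projection that drops the last block.

\begin{lemma}\label{lem:step}
If $w$ is a child of $v$ and $M_{|w|}$ divides $N$, then $\pr K_w^N\tl K_v^N$.
\end{lemma}
\begin{proof}
Let $w=(v,\xi)$. Let $Q(\alpha)$ consist of those $p\in K_v^N$ with the following property. For each $\sigma$ there is a next move $\eta^\sigma$ such that, for each $a$, the tuple $(p,\eta^\sigma)$ extends to an accepted response to $(v,\alpha(\sigma(\xi)),\alpha(a),\dots,\alpha(a))$. All moves are required to be $N$-lassos. The relation $Q$ is definable, since each value in the part of the play after $v$ is one of the variables $\alpha_i$.

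Clearly $Q(\kappa)=\pr K_w^N$. This set is contained in every $Q(\alpha)$, because $\alpha\circ\sigma$ is again a map. If $\alpha$ is constant, all these plays continue $v$ with the same constant. A certificate for $p$ answers that play, so $Q(\alpha)=K_v^N$.
\end{proof}

For a set $P$ of words, let $\hull(P)$ consist of the words whose value at each single variable and position is taken there by some member of $P$. Put $P_\varepsilon=K_\varepsilon^{N_0}$. For a node $v$ of depth $j$ and a child $w$, put
\[
P_v^+=K_v^{N_{j+1}}\cap\hull(P_v),\qquad
P_w=\{(p,\eta)\in K_w^{N_{j+1}}\mid p\in\hull(P_v)\}.
\]
These relations are definable, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:system}
\pr P_w\tl P_v^+,\qquad P_v\subseteq P_v^+\subseteq\hull(P_v).
\end{equation}
A coordinate of $P_v$ is a pair $(y,t)$ with $y\in Y_i$, $i\le j$ and $t<2N_j$. Give it the label $(u,y,[t]_{N_i})$, where $u$ is the prefix of $v$ of length $i$. We call $u$ the \emph{owner} of the label. Labels owned by $v$ occur once in $P_v$, while other labels may repeat.

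\begin{lemma}\label{lem:unfolding}
The instance consisting of all $P_v$ has an unsatisfiable unfolding.
\end{lemma}
\begin{proof}
Put $W_v=P_v$ at depth $k$. At smaller depths, let $W_v$ consist of those $p\in P_v$ that lie in $\pr W_w$ for all children $w$. By~\eqref{eq:system} and induction, $W_v\tls P_v$ and $\pr W_w\tls P_v^+$. A member of $W_\varepsilon$ would let Prover win with $N_j$-lassos against all $M_j$-lassos. So $W_\varepsilon=\emptyset$ by the choice of the $M_j$.

Let $\mathcal I_j$ consist of the $W_v$ of depth $j$ and the $P_u$ of smaller depth. The instance $\mathcal I_0$ has an unsatisfiable unfolding, and $\mathcal I_k$ is the instance in the statement. It suffices to show that if all unfoldings of $\mathcal I_{j+1}$ are satisfiable, then so is every unfolding $\Theta$ of $\mathcal I_j$.

Form an instance whose labels are the variables of $\Theta$. Keep the copies of the $P_u$. Replace each copy of $W_v$ by $P_v$ together with $\pr W_w$ for all children $w$. Here the coordinate $(y,t)$ of $\pr W_w$ receives the variable at $(y,[t]_{N_j})$. Restrict all constraints to the sets that Lemma~\ref{lem:ac} gives for $\mathcal I_{j+1}$. They project onto these sets, so all unfoldings of the new instance are satisfiable.

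Now enlarge each $\pr W_w$ to $P_v^+$, keeping the restrictions. The enlarged constraint follows from the accompanying $P_v$. What remains is a tree formula whose conjuncts project onto the given sets, so every value extends to a solution. By Lemma~\ref{lem:solve}, the new instance has a solution, and this solution satisfies $\Theta$.
\end{proof}

\subsection{Small Conflicts}

\begin{definition}[Conflict]
A \emph{pattern} is a finite tree in which each vertex $s$ carries a node $v(s)$. Each edge $ss'$ specifies a coordinate of $P_{v(s)}$ and a coordinate of $P_{v(s')}$ with the same label. A solution chooses tuples $p_s\in P_{v(s)}$ that agree at the two coordinates of every edge. A \emph{conflict} is a pattern without a solution.
\end{definition}

\begin{lemma}\label{lem:small}
There is a conflict with at most $h$ vertices.
\end{lemma}
\begin{proof}
Take the unfolding of Lemma~\ref{lem:unfolding}, and join the conjuncts at each variable by a path. This is a conflict. Choose a conflict with the fewest vertices and, subject to that, the least total depth of its nodes. We may assume that it has an edge.

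For a label $\lambda$ owned by $u$, let $L_\lambda$ be the projection of $P_u$ to $\lambda$. By~\eqref{eq:system}, the projection $C$ of any $P_v$ to a coordinate labeled $\lambda$ satisfies $C\tls L_\lambda$. The same holds for the set of values of such a coordinate in the solutions of any pattern. This follows by induction on the pattern: enlarge the sets contributed by the neighboring branches to their sets $L_{\lambda'}$, which restrict nothing. By Lemma~\ref{lem:helly} and minimality, all degrees are at most $r$.

Read the conflict as a tree formula with one variable for each edge. By Lemma~\ref{lem:critical}, at most $c_0$ vertices are critical. Call $s$ \emph{anchored} if $v(s)$ owns the label of an edge at $s$. If $s$ is not anchored, we can replace $v(s)$ by its parent $u$ and each position $t$ at $s$ by $[t]_{N_{|u|}}$. The new pattern has a solution by minimality. Since $P_u\subseteq P_u^+$ and $\pr P_{v(s)}\tl P_u^+$, the vertex $s$ is critical.

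Suppose that $s$ is anchored by an edge $ss'$. Then $v(s')$ extends $v(s)$. If the nodes were equal, the edge would specify the same coordinate twice, and contracting it would give a smaller conflict. So $v(s')$ is strictly deeper. Hence every vertex is within distance $k$ of a critical one.

Finally, no leaf is anchored, since it would contribute the set $L_\lambda$ and could be deleted. So there are at most $c_0$ leaves, and a ball of radius $k$ has at most $c_0k+1$ vertices. The bound follows.
\end{proof}

\subsection{Replacing Periods by Thresholds}

Fix such a conflict. Its edges specify fewer than $2h$ positions. Put $g_j=\lfloor N_j/(30h)\rfloor$. For each $j$, choose $n_j$ such that the interval $[n_j-2g_j,n_j+2g_j]$ lies in $[M_j,N_j)$ and contains none of these positions. Let $H_j$ be the set of positive multiples of $M_j$.

Let $v$ have depth $j$. A tuple $p$ of arbitrary words is \emph{settled} at $v$ if it has a certificate, with accepting runs of $\N$ for all tests, such that the following holds for each $i\le j$. There is $f\in H_i$ with $f\le n_i$ such that the tuple of states at $f$ of the runs of level at most $i$ occurs at infinitely many positions of $H_i$.

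\begin{lemma}\label{lem:transfer}
Let $p$ be settled at a node $v$ of depth $j$. Let $b\ge n_j$ and $b+g_j\le\min(a,N_j)$. Then some $p'\in P_v$ has period $N_j$ from position $b+g_j$ on and agrees with $p$ on
\[
[0,b)\ \cup\ [a,\,a+N_j-g_j).
\]
Moreover, $p\in\hull(P_v)$.
\end{lemma}
\begin{proof}
The second assertion follows from the first. A position $t<N_j-g_j$ is covered by $b=N_j-g_j$ and $a=N_j$. Any other $t$ is covered by $b=n_j$ and $a=t$. We prove the first assertion by induction on $j$.

Let $G$ be the graph whose vertices consist of one state of $\N$ for each test and a residue modulo $M_j$. Its edges are the joint transitions at positions from $M_j$ on, labeled by the letters of a certificate. This is well defined because $\zeta$ and all tests are $M_j$-lassos. Since $p$ is settled, the walk given by its runs stays in one strongly connected component $C$ from position $n_j$ on.

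Let $e$ be the greatest common divisor of the cycle lengths in $C$. Number the cyclic classes of $C$ so that the walk is in class $t\bmod e$ at position $t$. As $b_j$ is large in terms of $|G|$, the number $e$ divides $N_j$. For the same reason, any two vertices whose classes differ by $g_j$ are joined by a walk of length $g_j$ that visits all of $C$.

Close the part of the given walk from $a$ to $a+N_j-g_j$ by such a walk. Repeat the resulting cycle of length $N_j$ in both directions, and use it from position $b+g_j$ on. Keep the given runs up to $b$, and join the two parts by another walk of length $g_j$.

We obtain a tuple $p'$ with a certificate of $N_j$-lassos. The new walk visits all of $C$ infinitely often and is unchanged up to $n_j$. So its runs are accepting, $p'\in K_v^{N_j}$, and $p'$ is settled. If $j>0$, then $\pr p'$ is settled at the parent $u$ of $v$, and it lies in $\hull(P_u)$ by induction. Thus $p'\in P_v$.
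\end{proof}

Let $s$ be a vertex whose node has depth $j$. The positions above $n_j$ that are specified at $s$ avoid $g_j$ consecutive residues modulo $N_j$. Move them, by multiples of $N_j$, into one window $[a,a+N_j-g_j)$ with $N_j\le a<2N_j$. From now on we use the moved positions. They are below $3N_j$ and still avoid all intervals $[n_i-2g_i,n_i+2g_i]$. Two facts hold.

\begin{itemize}
\item[(C1)] There are no tuples $p_s$, settled at $v(s)$, that agree at the two ends of every edge. Otherwise Lemma~\ref{lem:transfer}, with $b=n_j$, would turn them into a solution of the conflict.
\item[(C2)] If an edge has positions $t,t'$ and its owner has depth $i$, then either $t=t'<n_i$, or $t,t'>n_i$ and $t\equiv t'\pmod{N_i}$.
\end{itemize}

\subsection{Refuter's Strategy}

\paragraph{Pumping.}
The \emph{data word} of a vertex $s$ of depth $j$ has tracks for $\zeta$, for the moves of $v(s)$, for $H_0,\dots,H_j$, for $n_0,\dots,n_j$, and for the positions at $s$. The definition of a settled tuple makes sense for arbitrary words of this format. For each list of values, the property that a settled tuple takes these values at the specified variables and marked positions is $\omega$-regular. The finitely many properties of this kind depend only on $\Phi$ and $\Gamma$.

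Call two prefixes equivalent if no continuation separates them in any of these properties. Taken over all vertices together, there are at most $\mu$ tuples of classes, where $\mu$ depends only on $\Phi$ and $\Gamma$. The interval $[n_i-2g_i,n_i)$ contains $\mu+1$ consecutive multiples of $M_i$. Two of them cut every data word into equivalent prefixes. Let $I_i$ be the interval between these two. Its length is a multiple of $M_i$ that is at most $\mu M_i$, and so it divides $N_i$.

Let $0=\Delta_{-1}\le\Delta_0\le\dots\le\Delta_j$, with $N_i$ dividing $\Delta_i-\Delta_{i-1}$. \emph{Pump} the data word of $s$ by repeating each $I_i$ until it has gained $\Delta_i-\Delta_{i-1}$ positions. This has three effects.
\begin{itemize}
\item[(P1)] The lists of values that settled tuples take at the marked positions do not change.
\item[(P2)] The word $\zeta$ does not change. The pumped $\xi_i$ and $H_i$ depend only on $\Delta_0,\dots,\Delta_{i-1}$, because these tracks are $M_i$-lassos.
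\item[(P3)] The number $n_i$ becomes $n_i+\Delta_i$. A position $t$ becomes $t+\Delta_{\st(t)}$, where $\st(t)$ is the largest $i$ with $n_i<t$, or $-1$ if there is none.
\end{itemize}

\paragraph{Scheduling.}
For each vertex $s$ and $0\le i\le|v(s)|$, we choose a real \emph{time} $\theta_i^s$ and an integer \emph{offset} $A_i^s$. The times increase strictly with $i$, and $N_i$ divides $A_i^s-A_{i-1}^s$, where $A_{-1}^s=0$. For every edge $ss'$ with positions $t,t'$ and owner of depth $i$, we require:
\begin{itemize}
\item[(a)] $\theta_l^s=\theta_l^{s'}$ and $A_l^s=A_l^{s'}$ for $l<i$;
\item[(b)] if $t,t'>n_i$, then $\theta^s_{\st(t)}=\theta^{s'}_{\st(t')}$ and $t+A^s_{\st(t)}=t'+A^{s'}_{\st(t')}$.
\end{itemize}
Such a choice exists because a conflict is a tree. Start at any vertex with $\theta_i=i$ and $A_i=0$. To pass from $s$ to a new neighbor $s'$, copy the values with index below $i$. In case (b), put $A_l^{s'}=A^s_{\st(t)}+t-t'$ for all $l\ge i$. The divisibility condition holds by (C2), and since $N_i\mid N_l$ for $l\ge i$. The one further prescribed time has index at least $i$ and exceeds the copied times, so the other times can be interpolated. If (b) does not apply, put $A_l^{s'}=A^{s'}_{i-1}$ for $l\ge i$ and continue the times in any increasing way.

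\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Refuter goes through the times in increasing order. At time $\theta$, consider all pairs $(s,i)$ with $\theta_i^s=\theta$. The numbers $\Delta_0^s,\dots,\Delta^s_{i-1}$ have already been fixed. By (P2), they determine the pumped tests of level $i$ of $v(s)$ and the pumped set $H_i$. Refuter plays these tests, one per round, with that set of checkpoints. He then chooses one number $z$ and puts
\[
\Delta_i^s=A_i^s+zN_k
\]
for all these pairs. He takes $z$ so large that $\Delta_i^s\ge\Delta_{i-1}^s$ and that $n_i+\Delta_i^s$ exceeds all thresholds named so far. The whole strategy uses at most $h(k+1)d^{d+1}\le c(k+1)^2$ rounds, for a constant $c$ depending only on $\Gamma$. He plays any remaining rounds arbitrarily.

Suppose that Prover wins. By (T1), her responses to the tests of a vertex $s$ form a certificate for a tuple $p_s$. Apply (T2) to the last round of each level of $s$. It shows that $p_s$ is settled with respect to the pumped data word.

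Consider an edge $ss'$ with owner of depth $i$. By (a) and (P2), the first $i$ pumped moves of $s$ and $s'$ coincide. By (T1), the tuples $p_s$ and $p_{s'}$ give the same value to $Y_i$. By (C2), (a), (b) and (P3), the two pumped positions of the edge are equal. So $p_s$ and $p_{s'}$ agree at the two ends of the edge. By (P1), the same values are taken by settled tuples for the original data words. This contradicts (C1).
\end{proof}

\section{Lower Bounds}

\subsection{Languages with a Switch}

We first turn a switch into two guards that Refuter cannot activate together; compare~\cite[Theorem~7]{Zhuk}.

\begin{lemma}\label{lem:guards}
Suppose that $\Gamma$ has a switch. Then there are a definable set $L$, a definable equivalence relation $E\ne L^2$ on $L$, and definable $S_0,S_1\subseteq D^{d^2}\times L^2$ with the following properties. Each $S_b(\beta)$ is $E$ or $L^2$. No $\beta$ has $S_0(\beta)=S_1(\beta)=E$. For each $b$, some $\beta$ has $S_b(\beta)=E$.
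\end{lemma}
\begin{proof}
Let $Q$ witness a switch $E_0\tl F$. Restrict it to an $F$-class $L$ that is not an $E_0$-class. Let $E$ be a maximal definable equivalence relation on $L$ with $E_0\cap L^2\subseteq E\ne L^2$. Replace $Q(\alpha)$ by $(E\circ Q(\alpha)\circ Q(\alpha)^{-1})^d$, the equivalence relation generated by $E$ and $Q(\alpha)$. By maximality, each $Q(\alpha)$ is now $E$ or $L^2$. It is $E$ for $\kappa$, and it is $L^2$ for constant tuples.

Every $\beta\in D^{d^2}$ has a constant subtuple $\beta_I$ with $|I|=d$. Choose a minimal family of such index sets for which every $\beta$ has some member $I$ with $Q(\beta_I)=L^2$. It has at least two members, so split it into two nonempty parts. Let $S_b(\beta)$ be the composition of the $Q(\beta_I)$ over part $b$. The last property holds by minimality of the family, and the others are immediate.
\end{proof}

\begin{theorem}\label{thm:tower}
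If $\Gamma$ has a switch, then satisfiability of quantified $\Gamma$-formulas is \TOWER-hard. Moreover, no elementary function of their size bounds the number of states of their smallest equivalent ABAs.
\end{theorem}
\begin{proof}
We use two sorts of sequence variables. \emph{Control} variables are Boolean, and are free or universally quantified. \emph{Data} variables take values in $L$ and are existentially quantified. Write $\approx$ for $E$. Atoms have the form $g\rightarrow y\approx y'$, where $g$ is a conjunction of control literals and $y,y'$ are data variables, possibly under $\nxt$. Atoms occur at position $0$ or under $\Box$.

Such formulas translate into quantified $\Gamma$-formulas of linear size. A conjunction of guards becomes a chain of atoms through fresh data variables. A control variable becomes a tuple $\beta$, and its two literals become $S_0$ and $S_1$. Auxiliary variables are quantified innermost. A tuple $\beta$ may activate neither literal. Treating it as the value $0$ only adds constraints, so such tuples never help Refuter.

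Satisfiability of first-order sentences over finite binary words with order is nonelementary~\cite{Stockmeyer} and \TOWER-complete under elementary reductions~\cite{Schmitz}. Represent a word by a control variable $w$ and a length $\ell$. A control variable $t$ stands for the first position at which it holds, or for $\infty$. The atoms $t<u$, $t\le u$, $w(t)$ and $\neg w(t)$ become
\[
\neg u\,\mathsf U\,(t\wedge\neg u),\qquad \neg u\,\mathsf U\,t,\qquad \neg t\,\mathsf U\,(t\wedge w),\qquad \neg t\,\mathsf U\,(t\wedge\neg w).
\]
We read $\forall t{<}\ell$ as also asserting that $\ell$ is finite. Given a sentence $\psi$ in negation normal form, bound its quantifiers by $\ell$ and add the conjunct $\ell\le\ell$, which says that $\ell$ is finite. Call the result $\psi^*$.

For each subformula $\varphi$ we construct $[\varphi](a,b)$ such that
\begin{equation}\label{eq:gadget}
[\varphi](a,b)\quad\text{is equivalent to}\quad\varphi\rightarrow a(0)\approx b(0).
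\end{equation}
We use the formula
\[
\Read(t,y,a)=\exists z.\ z\approx a\wedge\Box(\neg t\rightarrow z\approx\nxt z)\wedge\Box(t\rightarrow z\approx y).
\]
It says that $a(0)\approx y(t)$ if $t$ is finite. Later occurrences of $t$ impose nothing, because each occurrence cuts the chain of values of $z$. Define
\begin{align*}
[g\,\mathsf U\,g'](a,b)&=\exists z,z'.\ z\approx a\wedge z'\approx b\wedge\Box(z'\approx\nxt z')\\
&\qquad\wedge\Box(g\rightarrow z\approx\nxt z)\wedge\Box(g'\rightarrow z\approx z'),\\
[\varphi\vee\varphi'](a,b)&=[\varphi](a,b)\wedge[\varphi'](a,b),\\
[\varphi\wedge\varphi'](a,b)&=\exists z.\ [\varphi](a,z)\wedge[\varphi'](z,b),\\
[\exists t.\varphi](a,b)&=\forall t.\ [\varphi](a,b),\\
[\forall t{<}\ell.\varphi](a,b)&=\exists y.\ y\approx a\wedge\Read(\ell,y,b)\\
&\qquad\wedge\forall t\,\exists a',b'.\ \Read(t,y,a')\wedge\Read(t,\nxt y,b')\wedge[\varphi](a',b').
\end{align*}
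If the until formula holds, its constraints join $a(0)$ to $b(0)$. Otherwise they are satisfied by $z'=b(0)$ everywhere, with $z=a(0)$ up to and including the first failure of $g$, and $z=b(0)$ afterward. The next three cases of~\eqref{eq:gadget} are immediate. In the last case, the second line says that $y(t)\approx y(t+1)$ at every finite $t$ satisfying $\varphi$. For finite $\ell$ and $a(0)\not\approx b(0)$, a suitable $y$ therefore exists exactly when $\varphi$ fails below $\ell$. For $\ell=\infty$, a constant $y$ works.

Fix $a(0)$ and $b(0)$ to inequivalent constants and move all quantifiers to the front. We obtain $\Phi_\psi(w,\ell)$, which is equivalent to $\neg\psi^*$. So $\forall w,\ell.\,\Phi_\psi$ is true exactly when $\psi$ is unsatisfiable. This proves hardness, since \TOWER{} is closed under complement.

Suppose that the translation of $\Phi_\psi$ has an ABA with $n$ states and that $\psi$ is satisfiable. The complement has a nonempty NBA with $2^{O(n^2)}$ states, so it contains a word $uv^\omega$ with $|uv|\le2^{O(n^2)}$. Decode its control variables, with $0$ as the default. The result satisfies $\psi^*$. Thus $\ell$ is finite, and so $\ell<|uv|$. An elementary bound on $n$ would give every satisfiable $\psi$ a model of elementary length. Exhaustive search would then decide first-order satisfiability in elementary time, a contradiction.
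\end{proof}

\subsection{A Hard Tame Language}

The next language is a variant of Zhuk's $\Pi_2^P$-complete language~\cite[Section~4]{Zhuk}.

\begin{proposition}\label{prop:expspace}
There is a tame language $\Gamma$ on nine elements for which satisfiability of quantified $\Gamma$-formulas is \EXPSPACE-hard.
\end{proposition}
\begin{proof}
Let $D=\{0,1,*\}^2$. An element $x$ has a \emph{signal} $x^s$ and a \emph{value} $x^v$. Besides equality and constants, $\Gamma$ contains:
\begin{itemize}
\item the gates $x^s,y^s\in\{0,1\}\rightarrow z^s=x^s\circ y^s$, for $\circ\in\{\wedge,\vee\}$;
\item the links $x^s=1\rightarrow y^v\ne0$ and $x^s=0\rightarrow y^v\ne*$;
\item the relation saying that $x^v=y^v=z^v=*$, or that all three are Boolean and $z^v=\neg(x^v\wedge y^v)$.
\end{itemize}

\emph{Tameness.} Define idempotent operations componentwise:
\[
\begin{array}{l|ll}
&\text{on signals}&\text{on values}\\\hline
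f(x,y)&x\text{ if both are Boolean and }x\ge y,\text{ else }*&*\text{ if }y=*,\text{ else }x\\
g(x,y)&x\text{ if both are Boolean and }x\le y,\text{ else }*&y\text{ if both are Boolean, else }x
\end{array}
\]
They preserve the gates because $\wedge$ and $\vee$ are monotone. They preserve the other relations by inspection. Each has a right unit, namely $(0,0)$ for $f$ and $(1,*)$ for $g$.

Let $Q$ witness $E\tl F$ for equivalence relations, and let $(e,e')\in F$. Apply $f$ to $(\kappa,e,e)$ and $(u,\dots,u,e,e')$, where $u$ is its right unit. This shows $(e,f(e,e'))\in E$, and the same holds for $g$. So $(e,\mu(e,e'))\in E$ for $\mu(x,y)=g(f(x,y),y)$. On signals, $\mu(x,y)$ is $*$ unless $x=y$. On values, it is $*$ if an argument is $*$, and $y$ otherwise. Hence $e''=\mu(e,e')$ satisfies $\mu(e',e'')=e''$. Both $e$ and $e'$ are then $E$-equivalent to $e''$, so $E=F$.

\emph{Hardness.} Deciding $\forall X\exists Y.\ I(Y)\wedge\Box T(X,Y,\nxt Y)$ for propositional formulas $I,T$ is \EXPSPACE-hard, by the standard argument of~\cite{MS}. Here $X$ spells a purported accepting computation with an end marker, and $Y$ must locate an error before the marker, using a binary counter.

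We simulate such a sentence. Refuter chooses variables $x^0,x^1$ for each $x\in X$, and a variable $o$. Prover then chooses all other variables. On signals, gates compute
\[
e(0)=0,\qquad \nxt e=e\vee\bigvee_x(x^0\wedge x^1),\qquad q=e\vee o .
\]
Prover has variables $\hat x^0,\hat x^1,\hat o$, and the first link forbids the value $0$ for each when the corresponding signal is $1$. On values, we require $I(Y)$. As long as $\hat o$ has always been $1$, we also require $T(\hat X^1,Y,\nxt Y)$ and all clauses $\neg(\hat x^0\wedge\hat x^1)$. We express these requirements by the last relation of $\Gamma$, connecting all their variables at all positions. Then either all these values are $*$, which is a solution, or all are Boolean. The second link excludes the first alternative when $q$ is $0$ somewhere.

If the given sentence is false, then by K\"onig's lemma some input of finite length $n$ cannot be followed. Refuter plays it with $x^1=x$, $x^0=\neg x$ and $o=1$, and sets $o(n)=0$. This forces Boolean values, and he wins.

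If the sentence is true, Prover lets a gate output $*$ whenever an input is $*$. If $q$ is never $0$, she makes all the connected values $*$. Otherwise let $q(n)=0$. Then $o(n)=0$, and before $n$ the signals $x^0,x^1$ are Boolean and never both $1$. Before $n$ she puts $\hat x^1=x^1$ and $\hat x^0=\neg x^1$. From $n$ on she sets both to $1$. She makes $\hat o$ zero exactly at $n$, and takes $Y$ from the given sentence.
\end{proof}

Eliminating quantifiers one at a time always gives a \TOWER{} algorithm. Theorems~\ref{thm:cost}, \ref{thm:exact} and~\ref{thm:tower} and Proposition~\ref{prop:boolean} now combine into the classification.

\begin{corollary}[Dichotomy]
Fix a finite set $\Gamma$ of relations on a finite domain with at least two elements, containing equality and all constants. It is decidable which of the following cases holds.
\begin{enumerate}
\item $\Gamma$ is tame. Then every quantified $\Gamma$-invariant ABA $\Phi$ is equivalent to an ABA with $2^{2^{\mathrm{poly}(|\Phi|)}}$ states, and satisfiability for such inputs is in \EXPSPACE.
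\item $\Gamma$ has a switch. Then there is no elementary bound on the number of states, and satisfiability is \TOWER-complete, already for quantified $\Gamma$-formulas.
\end{enumerate}
\end{corollary}

For satisfiability in the first case, add the free variables to $Y_0$.

\section{Conclusion}

For finite constraint languages with equality and constants, the nonelementary cost of quantification has a single cause, the ability to define a switch. Without one, any prefix can be eliminated from an invariant alternating B\"uchi automaton at doubly exponential cost. No such language has an elementary cost of any greater height.

The compilation depends on $\Gamma$ only through the number of rounds. It over-approximates every quantified automaton, so a refutation that it finds is valid even without invariance. The constant that our proof gives for exactness is very large, and we have not evaluated the method experimentally. It remains to classify the tame languages by their exact complexity, and to treat languages without constants.

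\end{document}
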